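# Cover Conditions for the Optimality of Interference Decoding on K-user Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum rate of a simple Han–Kobayashi (S-HK) scheme on the real $K$-user Gaussian interference channel is bounded by covering the users with weighted multiple-access constraints, at most one from each receiver. Chaluvadi, Madhuri and Bhashyam showed that two kinds of such bounds can equal the sum capacity. We ask which others can, and give four combinatorial conditions on the cover and the scheme. If one condition fails, the channels on which the scheme achieves sum capacity with this bound form a null set. If all four hold, these channels contain an open set, provided that each constraint involves at most two users or that $K$ users with single-user constraints are added. This classifies all partitions and all covers with $K\le3$, and it classifies every cover up to the added users. The largest common denominator of the weights of a cover that gives the sum capacity on an open set is $K^{\Theta(K)}$.

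## I. Introduction

The sum capacity of the $K$-user Gaussian interference channel (GIC) is known only in special regimes, and for large $K$ it can be uncomputable [2]. The classical two-user regimes are strong interference [3], [4], noisy interference [5]–[7] and mixed interference [7]. For more users, exact results include cyclic channels with strong interference [8], three-user channels with one strong and one very strong link at each receiver [9], some many-to-one and one-to-many channels [10], and degraded channels [11].

These results use S-HK schemes: codebooks are Gaussian, and each receiver either decodes an interferer or treats it as noise. Chaluvadi, Madhuri and Bhashyam [1] associate a sum-rate bound for such a scheme with every $l$-fold cover of the users by one set from each receiver. They prove matching converses for two kinds of cover, the partition into singletons and the partitions with a single pair. The second converse assumes that no third receiver treats a member of the pair as noise.

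In this paper, we ask which covers can give the sum capacity on an open set of channels. We prove that four combinatorial conditions are always necessary. They are also sufficient when all sets have at most two users, and for arbitrary sets after adding users whose sets are singletons. In particular, a partition with a block of three users gives the sum capacity only on a null set, although suitable overlapping covers with arbitrarily large sets give it on open sets. The assumption on the pair in [1] turns out to be necessary, but it is not needed when pairs form an odd cycle.

## II. Channel Model and Covers

The channel is
$$y_i=x_i+\sum_{j\ne i}h_{ij}x_j+z_i,\qquad i\in[K],$$
with real gains, $z_i\sim\mathcal N(0,1)$ and average power constraints $P_j>0$. Put $h_{ii}=1$ and $a_{ij}=h_{ij}^2P_j$. Open sets and null sets refer to the space of all cross gains and powers. Logarithms are natural.

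In the S-HK scheme $\{I(i)\}$, receiver $i$ treats the users in $I(i)\subseteq[K]\setminus\{i\}$ as noise and decodes those in $M(i)=[K]\setminus I(i)$. Define
$$N_i=1+\sum_{j\in I(i)}a_{ij},\qquad S_i(J)=N_i+\sum_{j\in J}a_{ij},\qquad f_i(J)=\frac12\log\frac{S_i(J)}{N_i}.$$
Writing $R(J)=\sum_{j\in J}R_j$, the scheme achieves the rates that satisfy
$$R(J)\le f_i(J),\qquad i\in[K],\quad \emptyset\ne J\subseteq M(i).\tag{1}$$
Taking positive parts preserves (1), so the constraints $R_j\ge0$ do not affect the largest sum rate $R_{\rm HK}$. By linear programming duality,
$$R_{\rm HK}=\min\Big\{\sum_{i,J}\lambda_{i,J}f_i(J):\ \lambda\ge0,\ \sum_{i,\,J\ni j}\lambda_{i,J}=1\ \ \forall j\Big\}.\tag{2}$$

A *cover* is a feasible point of (2) that uses at most one set at each receiver. It consists of sets $J_i\subseteq M(i)$ and weights $\lambda_i$, where $\lambda_i=0$ exactly when $J_i=\emptyset$. Its *bound* is
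$$F=\sum_i\lambda_if_i(J_i),$$
and we write $S_i=S_i(J_i)$. The bounds in [1, Thm. 2] come from the covers whose nonzero weights all equal $1/l$, with $l\le K$.

For a fixed scheme, a cover is *exact* at a channel if $C_{\rm sum}=R_{\rm HK}=F$. It is *realizable* if it is exact on a nonempty open set of channels.

An index $i$ is *active* if $J_i\neq\emptyset$ and *idle* otherwise. Draw an arc $i\to j$ whenever $j\in J_i\setminus\{i\}$. A user is *loose* if a directed path, possibly of length zero, leads from it to an idle user.

## III. Sum Capacity Results

The results are stated in terms of the following conditions.

- **(A)** $i\in J_i$ for every active $i$.
- **(B)** The incidence vectors of the sets $J_i$, $i$ active, are linearly independent.
- **(C)** There is an injective map $\pi$ from idle users to active receivers with $j\in J_{\pi(j)}$.
- **(D)** No active receiver treats a loose user as noise.

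We first show that the conditions are necessary, at all signal-to-noise ratios.

**Theorem 1.** *For any S-HK scheme, a cover that violates one of (A)–(D) is exact only on a null set of channels.*

*Proof.* The full proof is in Appendix B. Condition (B) comes from uniqueness in (2). Each other violation yields a better scheme.

- If (A) fails, nonunique decoding removes a binding constraint.
- If (C) fails, two users add rare pulses that reach one receiver with equal amplitudes. That receiver does not pay for the information about which user sent a pulse.
- If (D) fails, the powers can alternate between two values so that every $S_i$ with $i$ active stays fixed while one of the corresponding $N_i$ fluctuates. ∎

Next we turn to sufficiency. A *monitor* of user $j$ is a user $\mu\ne j$ with $J_\mu=\{\mu\}$ and $\lambda_\mu=1$ whose receiver decodes $j$.

**Theorem 2.** *A cover that satisfies (A)–(D) is realizable in each of the following cases:*

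*(i) every $J_i$ has at most two elements;*

*(ii) the users $j$ with $|J_j|\ge2$ and $\lambda_j<1$ can be assigned distinct monitors.*

*Proof.* The full proof is in Appendix C. We construct a channel on which the interferers in each $J_i$ arrive at widely separated powers. A code can gain from an interferer being undecodable only if the signals below it are far from Gaussian. Each of those signals carries a fixed fraction of the power in some constraint of the cover, and a departure from Gaussianity there costs entropy. Lemma 3 bounds the gain by a small multiple of this cost, uniformly in the block length. ∎

We make two remarks on this proof.

- Talagrand's inequality was used for interference converses by Polyanskiy and Wu [12]. Their entropy comparison is linear in the Wasserstein distance. An exact converse here needs an error quadratic in that distance, which Lemma 3 obtains by giving up a factor of 8 in noise power. Its ingredients, rate–distortion self-couplings and the Gaussian mean–information inequality, also appear in [13].
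- A monitor's receiver is not given the signal of $j$ as side information. The converse uses that link, although the constraints involving it are slack in (1).

Together, the theorems give the following classification.

**Corollary 1.**

*(a) A cover with weights in $\{0,1\}$ is realizable if and only if every nonempty $J_i$ is $\{i\}$ or a pair $\{i,k\}$, and no active receiver treats a member of a pair as noise.*

*(b) If $K\le3$, or if all sets have at most two elements, a cover is realizable if and only if (A)–(D) hold.*

*(c) Enlarge an arbitrary cover by $K$ new users $\mu$ with $J_\mu=\{\mu\}$, $\lambda_\mu=1$ and $I(\mu)=\emptyset$. The enlarged cover is realizable if and only if the original one satisfies (A)–(D).*

*Proof.* In (a) the sets are disjoint. Under (A), all members of $J_i\setminus\{i\}$ are idle. So (C) says that $|J_i|\le2$, and the loose users are then the members of pairs.

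For (b), it remains to consider $K=3$ with a three-element set. Condition (B) forces its weight to be one, and then (C) fails.

In (c), the new users are not loose, they do not affect (A)–(D), and they supply the monitors. ∎

**Corollary 2.** *Let $l(K)$ be the maximum, over schemes and realizable covers on $K$ users, of the least common denominator of the weights. Then*
$$K^{(1/8-o(1))K}\le l(K)\le K^{K/2}.$$

*Proof.* The upper bound follows from (B), Cramer's rule and Hadamard's inequality.

For the lower bound, let $n=\lfloor(K-2)/4\rfloor$. Alon and Vu [14] give an invertible $n\times n$ zero–one matrix $B$ whose inverse has an entry of magnitude $n^{(1/2-o(1))n}$. Let $e$ be the unit vector selecting the column of that entry. The kernel of $[B\mid -e]$ is spanned by $(B^{-1}e,1)$.

Delete the columns where this vector vanishes, negate those where it is negative, and delete redundant rows. We obtain an $(m-1)\times m$ matrix $E$ with entries $0,\pm1$ and $m\le n+1$. Its kernel is spanned by a positive vector $\xi$ with $\sum_s\xi_s=1$ and $\min_s\xi_s\le n^{-(1/2-o(1))n}$. Every row of $E$ contains both signs. Hence the square system
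$$\sum_s\xi_s=1,\qquad \zeta_r+\sum_{s:E_{rs}=1}\xi_s=1,\qquad \zeta_r+\sum_{s:E_{rs}=-1}\xi_s=1\qquad(1\le r<m)$$
has a unique solution $(\xi,\zeta)$, and it is positive.

Regard the $2m-1$ equations as users and the unknowns as weights of sets. A nonzero term of the determinant numbers the sets so that $i\in J_i$. No user is idle, so (A)–(D) hold for the scheme that decodes everything. Make the remaining $K-(2m-1)\ge 2m-1$ users singletons of weight one, and apply Theorem 2(ii). ∎

### A. Relation with existing sum capacity results

The two families in [1] are the cases of Corollary 1(a) with no pair and with one pair $\{m,k\}$. For the second family, (D) is exactly the hypothesis of [1, Thm. 3] that $m,k\notin I(i)$ for $i\ne k$. The results of [8], [9] include odd cycles of pairs in which no interference is treated as noise. Theorem 2 allows noise links on such cycles. Constraints with many users are tight for degraded channels [11], but those channels form a null set.

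Interference alignment beats Gaussian Han–Kobayashi coding on many-to-one channels at high power [15]. Our argument for (C) aligns the flash signals of [16] and works at every power. Perturbative tests of Gaussian optimality were developed in [17]. For finite alphabets, treating interference as noise remains optimal near regular interference-free channels [18]. Condition (D) identifies an obstruction to such stability once joint decoding constraints are binding.

## IV. Examples

**Example 1.** Let $K=3$. By Corollary 1(a), the bound $\frac12\log(1+P_1+a_{12}+a_{13})$ is not realizable. The cover $J_1=\{1,2\}$, $J_3=\{3\}$ is realizable if and only if receiver 3 decodes both other users.

**Example 2.** Let $K\ge5$ be odd, and let receiver $i$ decode only $J_i=\{i,i+1\}$, with indices modulo $K$. With all weights equal to $1/2$, no user is idle. Theorem 2(i) gives
$$C_{\rm sum}=\frac14\sum_i\log\Big(1+\frac{P_i+a_{i,i+1}}{1+\sum_{j\ne i,i+1}a_{ij}}\Big)$$
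on an open set. Here every user is jointly decoded at two active receivers and treated as noise at all the others.

**Example 3.** Let $K=4$, with sets $\{1,2\},\{2,3\},\{3,1\},\{4\}$ and weights $\frac12,\frac12,\frac12,1$. This cover is realizable by Theorem 2(i). At almost every channel where it is exact, it is the unique minimizer in (2), by Lemma 1. Every bound with equal weights then strictly exceeds $C_{\rm sum}$. Thus the inequalities of [1, Thm. 2] are valid upper bounds on $R_{\rm HK}$, but in general they do not guarantee achievability.

## V. Conclusions

Conditions (A)–(D) decide whether a cover is realizable. The decision is unconditional for partitions, for covers by singletons and pairs, and for $K\le3$. For other covers it holds after monitors are added, and we do not know whether they can be omitted. We have not classified the points of (2) that use several sets at one receiver, nor determined the whole set of channels on which a given cover is exact.

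## Appendix A: The Linear Program

Call $R$ *strict* for a cover if it meets the constraints $(i,J_i)$, $i$ active, with equality and all other constraints in (1) with strict inequality.

**Lemma 1.** *(a) For almost every channel, the minimizer in (2) is unique. If a cover is the unique minimizer, then (B) holds and a strict $R$ exists.*

*(b) Suppose (B) holds and $R$ is strict. If the right sides of (1) are changed by sufficiently small amounts $e_i(J)$, the largest sum rate becomes $F+\sum_i\lambda_ie_i(J_i)$. It is attained within $O(\max|e_i(J)|)$ of $R$.*

*Proof.* (a) For $J\neq\emptyset$, the $S_i(J)$ are distinct affine functions of the $a_{ij}$ with constant term 1, and none equals any $N_{i'}$. The functions $f_i(J)$ are therefore linearly independent. So two vertices of the feasible polytope in (2) have equal value only on the zero set of a nonzero analytic function. A unique minimizer is a vertex, which gives (B). Strict complementary slackness gives $R$.

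(b) By (B), a change of $R$ of the stated size restores the equalities. The other constraints stay slack, and duality shows that the new point is optimal. ∎

## Appendix B: Proof of Theorem 1

After discarding a null set, we may assume that all gains and all $2\times2$ minors of $(h_{ij})$ are nonzero, and that the minimizer in (2) is unique. Suppose $R_{\rm HK}=F$. By Lemma 1, (B) holds and there is a strict $R$. Its entries are positive, because $R_j\ge f_i(J_i)-f_i(J_i\setminus\{j\})$ for $j\in J_i$. We show that a failure of (A), (D) or (C) implies $C_{\rm sum}>F$, outside a further null set.

### A. Failure of (A)

With nonunique decoding of the interfering messages, receiver $i$ needs only the constraints in (1) with $i\in J$; see [19]. Suppose $i\notin J_i$ for an active $i$. By (B), we can raise $R(J_i)$ by a small $\epsilon$ while keeping the other equalities. The sum rate increases by $\lambda_i\epsilon$. From now on we assume (A).

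### B. Failure of (D)

For active $i$, define the row vectors
$$b_i=(h_{ij}^2\,1[j\in J_i])_j,\qquad w_i=(h_{ij}^2\,1[j\in I(i)])_j.$$
Let an active receiver $m$ treat a loose user $j$ as noise. Take a shortest path $j=j_0\to\dots\to j_r$ to an idle user.

Delete column $j$ from the matrix with rows $b_i$. The remaining matrix has full row rank when the gains along the path are 1 and all other cross gains are 0. It therefore has full row rank for almost all gains. So the $b_i$ are independent, and their span $V$ does not contain the $j$th unit vector. The gain $h_{mj}$ occurs in no $b_i$. Hence, with the other gains fixed, $w_m\in V$ for at most one value of $h_{mj}^2$. We may assume that $w_m\notin V$.

Let $V'$ be the span of the vectors $b_i+w_i$. If every $w_i$ belonged to $V'$, we would have $V\subseteq V'$, and then $V=V'$ by dimension. This contradicts $w_m\notin V$. So there is a vector $\kappa\perp V'$ with $w_i\cdot\kappa\ne0$ for some active $i$.

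Use Gaussian inputs with powers $P+\epsilon\kappa$ and $P-\epsilon\kappa$ in alternate channel uses, and code across both. For active $i$, the variance $S_i$ is unchanged in both uses. The right side of constraint $(i,J_i)$ thus increases by
$$-\frac14\log\Big(1-\frac{\epsilon^2(w_i\cdot\kappa)^2}{N_i^2}\Big).$$
This is nonnegative for all active $i$ and positive for at least one. Lemma 1(b) gives $C_{\rm sum}>F$.

### C. Failure of (C)

Let $\alpha\to0$ and $L=\log(1/\alpha)$. Put $\psi(\theta)=\alpha L\theta$ for $\theta<1$ and $\psi(\theta)=\alpha(L+1)$ for $\theta>1$.

**Lemma 2.** *Let $B_1,B_2\sim{\rm Bernoulli}(\alpha)$ and $Z\sim\mathcal N(0,1+O(\alpha L))$ be independent. For fixed real $c_1,c_2$ with $c_1^2,c_2^2\ne1$,*
$$h\big(Z+\sqrt{2L}(c_1B_1+c_2B_2)\big)-h(Z)=\psi(c_1^2)+\psi(c_2^2)-2\alpha\log2\cdot1[c_1=c_2,\ c_1^2>1]+o(\alpha).$$

*Proof.* Rescale $Z$ to unit variance. This multiplies both $c_u$ by $1+O(\alpha L)$ and affects the estimates below only by $o(\alpha)$.

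The left side is the mutual information between $(B_1,B_2)$ and the output. Replacing the outcome $(1,1)$ by $(0,0)$ changes it by at most the entropy of that event, which is $O(\alpha^2L)$.

Let $E_u$ denote expectation under $\mathcal N(c_u\sqrt{2L},1)$, and $E_0$ expectation under $\mathcal N(0,1)$. Let $\Lambda_u$ be the likelihood ratio of these laws, and put $r=\alpha(\Lambda_1+\Lambda_2)$. After the replacement, the information equals
$$\alpha L(c_1^2+c_2^2)-E_0[(1-2\alpha+r)\log(1-2\alpha+r)].$$
Since $E_0r=2\alpha$, the mean value theorem shows that the expectation is $E_0[(1+r)\log(1+r)]-2\alpha+O(\alpha^2)$. The information is therefore
$$\alpha\sum_{u=1}^2\big(Lc_u^2-E_u\varphi(r)\big)+o(\alpha),\qquad \varphi(r)=(1+1/r)\log(1+r)-1.$$

Under $E_u$, the variable $\log(\alpha\Lambda_v)$ is Gaussian with mean $L(c_u^2-1-(c_u-c_v)^2)$ and variance $O(L)$. We use the fact that $E\log(1+e^G)\to0$ if $G$ is Gaussian with variance $O(L)$ and mean at most $-cL$, for a fixed $c>0$.

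If $c_u^2<1$, then $0\le\varphi(r)\le\log(1+r)$ gives $E_u\varphi(r)\to0$.

If $c_u^2>1$, then $\varphi(r)-\log r+1=\log(1+1/r)+r^{-1}\log(1+r)$ tends to zero in mean. With $v\ne u$, we get
$$E_u\varphi(r)=L(c_u^2-1)-1+E_u\log(1+\Lambda_v/\Lambda_u)+o(1).$$
The last expectation is $\log2$ if $c_1=c_2$, and tends to zero otherwise. ∎

*Choice of the pulses.* Put $\nu_u=P_u/(e^{2R_u}-1)$. For $u\in M(i)$, compare $R(J_i)=f_i(J_i)$ with the constraints for $J_i\cup\{u\}$ and $J_i\setminus\{u\}$. Together with the constraint for $\{u\}$, this gives
$$N_i\le h_{iu}^2\nu_u,\qquad S_i\le h_{iu}^2\nu_u\ \text{ if }u\notin J_i,\qquad S_i\ge h_{iu}^2(\nu_u+P_u)\ \text{ if }u\in J_i.\tag{3}$$

Map each idle user $u$ to a receiver that minimizes $S_i/h_{iu}^2$ among those with $u\in J_i$. As (C) fails, two idle users $j,k$ are mapped to the same receiver $m$. By (3), we can choose $\tau<S_m$ with $\tau>h_{mu}^2\nu_u$ for $u=j,k$.

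Set $\theta_{iu}=\tau h_{iu}^2/h_{mu}^2$. By avoiding finitely many values of $\tau$, we ensure that no $\theta_{iu}$ equals $N_i$ or $S_i$. For $u\in\{j,k\}\cap M(i)$, (3) and the choice of $m$ give
$$\theta_{iu}>N_i,\qquad \theta_{iu}>S_i\ \text{ if }u\notin J_i,\qquad\theta_{iu}<S_i\ \text{ if }u\in J_i.\tag{4}$$

*The scheme.* We seek total rates $R'$ close to $R$. Each $u\in\{j,k\}$ transmits
$$x_u=g_u+\frac{\sqrt{2\tau L}}{h_{mu}}(B_u-\alpha),\qquad g_u\sim\mathcal N\Big(0,\,P_u-\frac{2\tau\alpha L}{h_{mu}^2}\Big).$$
The two layers carry independent messages, at rate $\rho=\alpha(L+\frac12)$ for the pulses and $R'_u-\rho$ for the Gaussian layer. All other inputs are unchanged. A receiver $i\ne m$ decodes both layers of $u$ whenever $u\in M(i)$. Receiver $m$ decodes the Gaussian layers and treats both pulse layers as noise.

A multiple-access constraint at receiver $i$ is now indexed by a set $J$ of Gaussian messages and a set $E$ of decoded pulse messages. Its left side is
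$$R'(J)-\rho\,|(J\cap\{j,k\})\setminus E|+\rho\,|E\setminus J|.\tag{5}$$
Its right side tends to $f_i(J)$. As $R$ is strict, only $J=J_i$ and $J=\emptyset$ need attention.

*Receivers $i\neq m$.* The two pulse amplitudes differ, because the minors are nonzero. The right side is a difference of two entropies, and Lemma 2 evaluates it as $f_i(J)+e_j+e_k+o(\alpha)$. Write $\theta=\theta_{iu}$, $S=S_i(J)$ and $\chi(s)=\alpha Ls-\psi(s)$. Accounting for the reduced Gaussian powers and using (4), we have the following values for small $\alpha$.

| Position of $u$ | $e_u$ |
|---|---|
| $u\in I(i)$ | $\chi(\theta/N_i)-\chi(\theta/S)\ge0$ |
| $u\in J\cap E$ | $0$ |
| $u\in J\setminus E$ | $-\alpha L\theta/S\ge-\rho$ |
| $u\in E\setminus J$ | $\rho+\alpha/2$ |
| $u\in M(i)\setminus(J\cup E)$ | $0$ |

Comparison with (5) shows that the constraints with $J=\emptyset$ hold. Those with $J=J_i$ follow from $R'(J_i)\le f_i(J_i)-o(\alpha)$.

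*Receiver $m$.* Here the amplitudes coincide and $N_m<\tau<S_m$. By Lemma 2, the output entropy has its Gaussian value up to $o(\alpha)$, while the pulses add $2\alpha(L+1-\log2)+o(\alpha)$ to the noise entropy. The constraint becomes
$$R'(J_m)\le f_m(J_m)+(2\log2-1)\alpha+o(\alpha).$$

Lemma 1(b) now gives the achievable sum rate $F+\lambda_m(2\log2-1)\alpha+o(\alpha)$, which exceeds $F$ for small $\alpha$. ∎

## Appendix C: Proof of Theorem 2

### A. An entropy comparison

We attach to a centered random vector $v\in\mathbb R^n$ a *nominal power* $s$ with $E|v|^2\le ns$. Nominal powers scale quadratically and add over independent sums. For white Gaussian noise, the nominal power is its variance. Define
$$\delta(v)=\frac n2\log(2\pi es)-h(v),\qquad W(v)=W_2\big(v,\mathcal N(0,sI_n)\big),$$
where $W_2$ is the quadratic Wasserstein distance.

Let $v,v'$ be independent, with nominal powers $s,s'$. We use four standard facts:
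$$\delta(v)=D\big(v\,\|\,\mathcal N(0,sI_n)\big)+\frac{ns-E|v|^2}{2s},\qquad W(v)^2\le2s\,\delta(v),\tag{6}$$
$$W(v+v')^2\le W(v)^2+W(v')^2,\tag{7}$$
$$D\big(v+v'\,\|\,\mathcal N(0,(s+s')I_n)\big)\le\frac{W(v)^2}{2s'}\quad\text{if }v'\sim\mathcal N(0,s'I_n),\tag{8}$$
$$(s+s')\,\delta(v+v')\le s\,\delta(v)+s'\delta(v').\tag{9}$$
The inequality in (6) is Talagrand's [20]. Independent optimal couplings give (7). An optimal coupling and convexity of divergence give (8). The entropy power inequality and Jensen's inequality give (9).

**Lemma 3.** *Let $x\in\mathbb R^n$ take finitely many values. Let each of $u,w$ be independent of $x$, where $E|u|^2\le nS$ and $w$ has nominal power at most $S/8$. Then*
$$h(x+u)\le\frac n2\log(2\pi eS)+I(x;x+w)+\frac{4W(w)^2}{S}.$$

*Proof.* Adding Gaussian noise to $w$ increases neither $I(x;x+w)$ nor $W(w)$. So we may assume that its nominal power is $S/8$.

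Let $y=x+w$, and let $x'$ be a conditionally independent copy of $x$ given $y$. Take $u$ independent of these vectors. Put $d=x'-x$ and $\eta=E|d|^2$. Since $Ed=0$,
$$h(x+u)\le I(x;x')+h(u-d)\le I(x;x')+\frac n2\log(2\pi eS)+\frac{\eta}{2S}.\tag{10}$$

The vector $w-d=y-x'$ has the law of $w$, so $E\langle w,d\rangle=\eta/2$. Couple $g\sim\mathcal N(0,\frac S8I_n)$ optimally to $w$, conditionally independently of $(x,x')$ given $w$. Then
$$E\langle g,d\rangle\ge\eta/2-W(w)\sqrt\eta.$$
Also $I(x;y)=I(x';x,w)=I(x;x')+I(x,x';w)$, because $w$ is independent of $x$. Therefore
$$\begin{aligned}I(x;y)-I(x;x')&\ge I(x,x';g)\ \ge\ \frac4S\,E\big|E[g\mid x,x']\big|^2\\&\ge\frac4S\Big(\frac{\sqrt\eta}2-W(w)\Big)_+^2\ \ge\ \frac{\eta}{2S}-\frac{4W(w)^2}{S}.\end{aligned}$$
The second inequality holds because a law with mean $b$ has divergence at least $|b|^2/(2\sigma^2)$ from $\mathcal N(0,\sigma^2I_n)$. The third is Cauchy–Schwarz, and the last uses $(a-b)_+^2\ge a^2/2-b^2$. Substituting into (10) proves the lemma. ∎

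### B. The base channel

Let $t$ be large. Extend the map in (C) by setting $\pi(i)=i$ for active $i$. In case (ii), fix the assignment of monitors; from now on "monitor" means an assigned one. In case (i), assign none. Define a channel with nonnegative gains as follows.

1. Set $h_{ij}=0$ for $j\in I(i)$, and $P_j=2t$ for idle $j$.
2. Let $i$ be active and not a monitor, with $q=|J_i|$. List $J_i\setminus\{i\}$ as $j_1,\dots,j_{q-1}$. If an idle user has $\pi(j)=i$, list it last and set $a_{ij}=t^q/2$. For the other listed users set $a_{ij_r}=t^{r(1+1/K)}$. Choose $P_i$ so that $S_i=t^q$. Then $P_i\ge(\frac12-o(1))t^q$.
3. For the monitor $\mu$ of $j$, set $h_{\mu j}=4$ and $1+P_\mu=P_j/t$. This tends to infinity because $|J_j|\ge2$.
4. Let $R^0_\mu=\frac12\log S_\mu$ for monitors and $R^0_j=\frac12\log t$ for all other users. Give each remaining decoded link a received power $a_{ij}>\exp(2\sum_kR^0_k)$.

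Case (i) needs one modification. Consider a connected component of the family of sets, with $m$ users. By (B), it has at most $m$ sets. If some user lies in only one set, that set has weight one and is the whole component. Otherwise, counting incidences shows that the component is a cycle of $m$ pairs, and by (A) the arcs form a directed cycle. For each $J_i=\{i,k\}$ in such a cycle, replace step 2 by
$$P_i=t^{3/2},\qquad a_{ik}=t^2-1-t^{3/2},\qquad j_1=k,\qquad \pi(k)=i.$$

Put $\sigma_j^2=S_\mu/(8h_{\mu j}^2)$ if $j$ has monitor $\mu$, and $\sigma_j^2=1$ otherwise. Let $\lambda_*$ be the smallest positive weight and $\gamma=\lambda_*/(16K^2)$. For large $t$, the channel has four properties.

- **(P1)** $R^0$ is strict.
- **(P2)** $S_{\pi(j)}<3a_{\pi(j)j}$ for every $j$.
- **(P3)** $N_i+3\sum_{r'<r}a_{ij_{r'}}<\gamma\,h_{ij_r}^2\sigma_{j_r}^2$ for every active $i$ and every listed $j_r$.
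- **(P4)** If $j$ is not loose and $i=\pi(j)$, then $J_i$ contains no loose user and $S_i<\frac54a_{ij}$.

For (P1), the equalities hold by construction, and any constraint containing a link from step 4 is slack. In step 2, a proper nonempty $J\subset J_i$ has received power at least $t^q/3$ if it contains $i$, and at least $t^{|J|(1+1/K)}$ otherwise. Both exceed $t^{|J|}$. At idle receivers and on cycles, each specified single-user power exceeds $t$. At a monitor, $a_{\mu j}=16P_j>tS_\mu$.

Property (P2) is immediate from the construction.

For (P3) in step 2, a listed user either has a monitor or has power at most $2t$. In both cases $h_{ij}^2\sigma_j^2\ge a_{ij}/(128t)$. The ratio of the left side of (P3) to the right side is thus $O(t^{-1/K})$. On cycles it is $O(t^{-1/2})$.

For (P4), off the cycles a user $j$ that is not loose has $\pi(j)=j$. Its set contains no loose user, and in particular no idle user, so $P_j/S_j\to1$. No user on a cycle is loose, and there $a_{ik}/S_i\to1$.

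Fix such a $t$, and let $Q=\max_i(N_i-1)$. Choose a neighborhood of the base channel in which (P2)–(P4) hold, $8N_\mu\le h_{\mu j}^2$ for each monitor, and $Q\le\lambda_*/(216K)$. By (P1) and Lemma 1(b), we may also assume that $R_{\rm HK}=F$ throughout. It remains to prove $C_{\rm sum}\le F$ in this neighborhood.

### C. The converse

Consider codes of length $n$, rates $R_j$ and vanishing error probability. Subtracting the mean of each codebook, we may assume that $x_j$ is centered. Give it nominal power $P_j$. For active $i$, put
$$v_i=z_i+\sum_{j\in I(i)}h_{ij}x_j,\qquad y_i^*=v_i+\sum_{j\in J_i}h_{ij}x_j.$$
Let $\Delta=\max_i\delta(y_i^*)$ and $\beta=\max_i\delta(v_i)$, with maxima over active $i$. Let $A_j=I(x_j;x_j+\sigma_jz)$, where $z\sim\mathcal N(0,I_n)$.

**Step 1: the links treated as noise.** We claim that
$$\beta\le36\,Q\Delta.\tag{11}$$
If all users are loose, (D) gives $\beta=0$. Otherwise, for each $j$ that is not loose, let $\tilde x_j$ be $x_j$ plus independent $\mathcal N(0,P_jI_n)$ noise. Let $\omega$ be the largest value of $W(\tilde x_j)^2/P_j$.

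Fix such a $j$ and put $i=\pi(j)$. By (P4), the vector
$$b=v_i+\sum_{k\in J_i\setminus\{j\}}h_{ik}\tilde x_k$$
is defined and has nominal power below $a_{ij}$. The vector $h_{ij}x_j+b$ is $y_i^*$ plus independent Gaussian noise. Replace $b$ by a Gaussian vector of the same nominal power, and then raise that power to $a_{ij}$. The triangle inequality and (7) give
$$|h_{ij}|\,W(\tilde x_j)\le W(y_i^*)+W(b).$$
Squaring, and using (6), (7) and (P4), we get
$$\frac{W(\tilde x_j)^2}{P_j}\le\frac{4S_i\Delta+4N_i\beta+2\omega\sum_{k\in J_i\setminus\{j\}}a_{ik}}{a_{ij}}\le5\Delta+\beta+\frac\omega2.$$
Hence $\omega\le10\Delta+2\beta$.

The identity in (6), applied to $y_i^*$, also gives $nP_j-E|x_j|^2\le\frac52P_j\Delta$. Let $\hat x_j$ be $\tilde x_j$ plus further independent $\mathcal N(0,P_jI_n)$ noise. By (6) and (8),
$$\delta(\hat x_j)\le\frac\omega2+\frac{5\Delta}{12}\le6\Delta+\beta.$$

Now let $i$ be any active receiver. By (D), no member of $I(i)$ is loose. So $v_i$ has the law of $\sum_{j\in I(i)}h_{ij}\hat x_j$ plus independent Gaussian noise of variance $1-2(N_i-1)>0$. Inequality (9) yields $\beta\le3Q(6\Delta+\beta)$. This proves (11). In particular, $\beta\le\Delta$.

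**Step 2: the constraints of the cover.** For active $i$, condition (A) and the chain rule give
$$I(x_i;y_i^*)+\sum_rI\Big(x_{j_r};\,v_i+\sum_{r'\le r}h_{ij_{r'}}x_{j_{r'}}\Big)=nf_i(J_i)-\delta(y_i^*)+\delta(v_i).$$
By Fano's inequality, the first term is at least $nR_i-o(n)$.

Consider the term for $j=j_r$. For each $k=j_{r'}$ with $r'<r$, add to $x_k$ a fresh independent copy of $y^*_{\pi(k)}/h_{\pi(k)k}-x_k$. This can only reduce the information. The modified $x_k$ has the law of $y^*_{\pi(k)}/h_{\pi(k)k}$. Its deficit $\delta$ is at most $\Delta$, and by (P2) its nominal power is below $3P_k$.

Put $S=h_{ij}^2\sigma_j^2$. By (P3), the total noise $w$ now seen by $h_{ij}x_j$ has nominal power below $\gamma S$. By (6) and (7), $W(w)^2\le2\gamma S\Delta$. Lemma 3 with $u\sim\mathcal N(0,SI_n)$ shows that the term is at least $A_j-8\gamma\Delta$. Thus
$$nR_i+\sum_{j\in J_i\setminus\{i\}}A_j\le nf_i(J_i)-\delta(y_i^*)+\beta+8K\gamma\Delta+o(n).\tag{12}$$

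**Step 3: bounding rates by the $A_j$.** If $j$ has no monitor, Fano's inequality gives
$$nR_j\le A_j+o(n).\tag{13}$$
If $j$ has monitor $\mu$, remove all decoded interferers except $j$ from $y_\mu$. Then
$$nR_\mu\le h(h_{\mu j}x_j+y^*_\mu)-h(v_\mu)-I(x_j;h_{\mu j}x_j+v_\mu)+o(n).$$
We apply Lemma 3 twice, with $x=h_{\mu j}x_j$.

With $u=y_\mu^*$, $S=S_\mu$ and $w\sim\mathcal N(0,\frac{S_\mu}8I_n)$, it bounds the first entropy by $\frac n2\log(2\pi eS_\mu)+A_j$.

With $S=h_{\mu j}^2$, $u\sim\mathcal N(0,SI_n)$ and $w=v_\mu$, it gives
$$I(x_j;h_{\mu j}x_j+v_\mu)\ge I(x_j;x_j+z)-\beta\ge nR_j-\beta-o(n).$$
Therefore
$$n(R_j+R_\mu)\le nf_\mu(J_\mu)+A_j+2\beta+o(n).\tag{14}$$

**Step 4: summation.** Take (12) with weight $\lambda_i$, except that the monitor of $j$ receives weight $\lambda_j$. For every $j$, add the applicable one of (13) and (14) with weight $1-\lambda_j$.

By (A), the sets other than $J_j$ that contain $j$ have total weight $1-\lambda_j$, so every $A_j$ cancels. Each rate has total coefficient one. Each $\delta(y_i^*)$ is subtracted with coefficient at least $\lambda_*$. Hence
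$$n\sum_jR_j\le nF-\lambda_*\Delta+3K\beta+8K^2\gamma\Delta+o(n).$$
By (11) and the choices of $Q$ and $\gamma$, each of $3K\beta$ and $8K^2\gamma\Delta$ is at most $\lambda_*\Delta/2$. So $\sum_jR_j\le F$ throughout the neighborhood. ∎
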